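# Staged Auditing for Online Ensembles of LLM-Judges: The Optimal Trade-off Between Regret, Labels, and Teacher Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A small LLM judge can be protected against distribution shift by combining its ratings with those of an expensive teacher. Ghari et al. (2026) learn such a combination over $T$ rounds from $S$ human labels. Their regret bound is $O(T/S^{1/3})$, or $O(T^{2/3})$ at a fixed labeling rate, and it does not limit the number of teacher calls. We propose *Staged Auditing*, which attains regret $O(T/\sqrt n)$ for any chosen $n\le S$. On streams where the teacher does not help, it makes only $O(n)+Te^{-S/n}$ calls in expectation. If the teacher saves at most $T/(k\sqrt n)$ loss on every interval, the first term grows only by a $k$-fold iterated logarithm. We prove matching lower bounds. Together, these results determine up to absolute constants the minimax regret as a joint function of the horizon, the label budget, the call budget, and the teacher advantage up to which the call budget must hold.

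## 1 Introduction

Automated evaluation draws on sources with very different costs. A lightweight student judge is cheap, a frontier teacher is expensive, and human labels are scarce. A deployed evaluator should be almost as accurate as the best combination of student and teacher. It should also avoid paying for the teacher when the student is nearly as good.

Existing guarantees meet these goals only in part. The regret theorem of Ghari et al. (2026, Theorem B.1) gives $O(T^{2/3})$ regret against the best linear ensemble. Their algorithm calls the teacher selectively, but it can make $T/2$ calls when the teacher is useless. Standard label-efficient learning attains the optimal regret $O(T/\sqrt S)$, but calls the teacher in every round.

This paper determines how much of the teacher's cost can be avoided. We define the teacher's *worth* as the largest expected loss that it saves on any interval of the stream. We require low regret on every sequence, and few calls on every stream of small worth. Write $\log^{(k)}$ for the $k$-fold iterated logarithm, floored at one. Our contributions are:

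- **A stronger regret theorem.** For every $n\le S$, Staged Auditing has regret $O(T/\sqrt n+\sum_k\gamma_k)$ and never exceeds $S$ labels, where $\gamma_1\ge\gamma_2\ge\cdots$ are tolerances chosen by the user. Simultaneously for all $k$, it makes $O(n\log^{(k)}(T/n))+Te^{-S/n}$ expected calls whenever the worth is at most $\gamma_k$ (Theorem A.1).
- **Matching lower bounds.** Both terms of the call bound are necessary, and so is the sum of the tolerances in the regret (Theorem B.1).
- **The minimax rate.** Suppose at most $N\le T/16$ expected calls are allowed whenever the worth is at most $\Gamma$. For the absolute loss, the optimal regret is of order
$$\min\left\{T,\;T\sqrt{\frac{\ln(T/N)}{S}}+\min_{k\ge1}\left[k\Gamma+T\sqrt{\frac{\log^{(k)}(T/N)}{N}}\right]\right\}\tag{1}$$
(Theorem B.2).

## 2 Related Work

**Label-efficient prediction and costly features.** Cesa-Bianchi et al. (2005) established the rate $T/\sqrt S$ for prediction with $S$ labels, with a matching lower bound. Their sampling idea combines directly with online gradient descent (Zinkevich, 2003), so we do not claim that rate alone as new. Zolghadr et al. (2013) add the price of each observed feature to the loss and obtain $\tilde O(\sqrt T)$ regret when labels are free. Recent work on deferral also bounds regret for a loss that includes the cost of consulting an expert (Duy et al., 2026). In contrast, we bound regret, labels, and calls separately and identify their optimal joint dependence.

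**Unequal regret guarantees.** The closest trade-off is due to Lattimore (2015), who extended a full-information line of work (Even-Dar et al., 2008; Koolen, 2013) to bandits. With two arms, regret $B$ against a favored arm forces regret of order $T/B$ against the other. His adversarial upper bound matches this up to a logarithmic factor. The relation $N\gtrsim(T/R)^2$ between calls and regret $R$, at zero worth and with free labels, is the analogue of his lower bound. Our upper bound loses no logarithm, and we also resolve limited labels and positive worth.

**Multi-stage sampling.** Raising the sampling rate as evidence accumulates is a standard idea in change detection (Banerjee and Veeravalli, 2012). Chandar and Tchamkerten (2015) use a chain of increasingly expensive tests before switching to full sampling, and our algorithm shares this structure. Iterated logarithms also govern coin selection with few rounds of adaptivity (Agarwal et al., 2017). Our learner is fully adaptive, and the iterated logarithms arise instead from tolerating a teacher of positive worth. Drawing one random sample per block is a standard device (Awerbuch and Kleinberg, 2008).

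## 3 Proposed Ensembling with Staged Audits

Round $t$ has a vector of model ratings $\hat{\mathbf r}_t\in\mathbb R^d$ and a human label $r_t$. The student coordinates of $\hat{\mathbf r}_t$ are free, and a *call* reveals the teacher coordinates. The learner decides whether to call, outputs a rating $\tilde r_t$, and then decides whether to request $r_t$. Queries concern the current round only. A round with both a call and a label is an *audit*. Ghari et al. study the case $d=2$, with the teacher in the first coordinate.

For a loss $L$, let
$$\ell_t(\omega)=L(\omega^\top\hat{\mathbf r}_t,r_t)-L(0,r_t).$$
We assume that $\ell_t$ is convex and $G$-Lipschitz on $\mathbb R^d$. These are the convexity and gradient assumptions of Ghari et al. We do not need their assumption that $L$ is bounded. On a fixed sequence, the regret against $\omega$ is
$$\mathrm{Reg}(\omega)=\mathbb E\sum_{t=1}^TL(\tilde r_t,r_t)-\sum_{t=1}^TL(\omega^\top\hat{\mathbf r}_t,r_t).$$
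We write $N_T$ for the number of calls.

### 3.1 Measuring the Worth of the Teacher

Let $\Omega\subseteq\mathbb R^d$ be a closed convex set of ensembles, possibly all of $\mathbb R^d$. Let $\Omega_0\subseteq\Omega$ be a nonempty compact convex subset of the unit ball whose elements give the teacher zero weight. For example, $\Omega_0=\{(0,1)\}$ is the raw student, and $\Omega_0=\{0\}\times[0,1]$ lets the learner rescale it.

A *stream* is a sequence of independent rounds whose distributions may change arbitrarily with $t$. Every fixed sequence is a stream. The *worth* of the teacher on a stream is
$$V=\max_{I}\left\{\min_{b\in\Omega_0}\sum_{t\in I}\mathbb E\ell_t(b)-\inf_{\omega\in\Omega}\sum_{t\in I}\mathbb E\ell_t(\omega)\right\},\tag{2}$$
where $I$ ranges over intervals of rounds. The learner does not know $V$.

### 3.2 Auditing in Stages

For $x\ge1$, define $\log^{(0)}x=x$ and $\log^{(k)}x=\max\{1,\ln\log^{(k-1)}x\}$. Let $\log^*x$ be the least $k\ge1$ with $\log^{(k)}x=1$. Also define the convex function
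$$\rho(\omega)=G\left(1+\|\omega\|\sqrt{\ln(e+\|\omega\|)}\right).$$

The algorithm takes an integer label budget $S\le T$, a real parameter $n\in[1,S]$, and tolerances $\gamma_1\ge\gamma_2\ge\cdots\ge0$. Set $\gamma_0=\gamma_1$ and
$$M=\min\{T/n,\,e^{S/n}\},\qquad a_j=\log^{(j)}M,\qquad J=\log^*M,$$
$$B_0=\lceil n\rceil,\qquad B_1=\lceil na_1\rceil,\qquad B_j=\lceil na_j^2\rceil\ \ (2\le j\le J),\qquad m_j=\lceil T/B_j\rceil.$$

The algorithm starts in stage $J$ and moves toward stage $0$. In stage $j$, it processes blocks of $m_j$ consecutive rounds. It uses one weight vector throughout a block and audits one round of the block, chosen uniformly at random. If the last block extends beyond $T$, it is padded with dummy rounds that have $\ell_t\equiv0$ and require no queries. Let $f_u$ be the loss function of the $u$-th audit of the current stage, and let $F_i=\sum_{u\le i}f_u$.

**Stages $j\ge1$.** The weights come from projected online gradient descent on $\Omega_0$, restarted in each stage and run on $f_1,f_2,\dots$ with step size $2/(G\sqrt{B_j})$. The teacher is called only for audits. After block $i$, the algorithm moves to stage $j-1$ if
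$$\min_{b\in\Omega_0}F_i(b)-\inf_{\omega\in\Omega}\left\{F_i(\omega)+128\sqrt{a_jB_j}\,\rho(\omega)\right\}>\frac{\gamma_{j-1}}{m_j}.\tag{3}$$
Both optimization problems in (3) are convex.

**Stage $0$.** The teacher is called in every remaining round. The weights come from the algorithm of Zhang et al. (2022), run on subgradients of the audited losses divided by $G$. We use the following consequence of their regret bound. There is an absolute constant $c_0$ such that, for all convex $G$-Lipschitz losses, its iterates $w_u$ satisfy
$$\sum_{u\le i}\big(f_u(w_u)-f_u(\omega)\big)\le c_0\,\rho(\omega)\sqrt i\qquad\text{for all }i\ge1,\ \omega\in\mathbb R^d.\tag{4}$$

Each stage makes a false alarm unlikely enough to offset the higher cost of the next stage. In exchange, each stage adds its tolerance to the regret. Theorem A.1 in Appendix A makes this precise, and Appendix B shows that the exchange is unavoidable.

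## 4 Comparison with Existing Guarantees

Table 1 compares the guarantees for fixed $G$ and a fixed comparator. The first row optimizes the two tuning parameters in the bound of Ghari et al. Their call probability stays at $1/2$ when all ratings and labels are zero, which gives the last entry of that row.

*Table 1: Regret and query guarantees.*

| Method | Regret | Labels | Expected calls when $V=0$ |
|---|---|---|---|
| Ghari et al. (2026) | $O(T/S^{1/3})$ | $S$ in expectation | can be $T/2$ |
| Label-efficient gradient descent | $O(T/\sqrt S)$ | $S$ | $T$ |
| Staged Auditing, any $n\le S$ | $O(T/\sqrt n)$ | at most $S$ | $O(n)+Te^{-S/n}$ |

Taking $n=S/c$ for a large constant $c$ gives the optimal order $T/\sqrt S$, while calling a useless teacher in an arbitrarily small fraction of rounds. At a fixed labeling rate, taking $n=T^{2/3}$ gives the regret of Ghari et al. with $O(T^{2/3}\ln T)$ labels and $O(T^{2/3})$ calls to a useless teacher.

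Calls can also be limited by giving them a price. Suppose labels are free, the regret target is $R$, and each call costs $R/T$. On i.i.d. streams of zero worth, the bound of Zolghadr et al. then yields $\tilde O(T^{3/2}/R)$ calls. Lattimore's adversarial bound yields $O((T/R)^2\ln T)$ calls for two fixed predictors. If the teacher instead has nonnegative, time-varying advantages summing to $R/k$, the pricing argument adds a term of order $T/k$. For $R\ge\sqrt{T\ln T}$, Theorem A.1 needs only $O((T/R)^2\log^{(k)}T)$ calls on these streams.

## 5 Conclusion

We determined the optimal trade-off between regret, human labels, and teacher calls in online ensembling. Staged Auditing reaches every regret rate down to the label-efficient optimum, and its call guarantee is optimal along the whole range. Tolerating a teacher of small positive worth has a cost, and iterated logarithms describe that cost up to constants.

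## A Analysis of Staged Auditing

**Theorem A.1.** *Let $1\le n\le S\le T$ and $K=\log^*(T/n)$. There is an absolute constant $C$ such that Staged Auditing satisfies the following.*

*(a) It requests at most $\min\{S,\lceil n\log^{(1)}(T/n)\rceil\}$ labels on every run.*

*(b) On every fixed sequence and for every $\omega\in\Omega$,*
$$\mathrm{Reg}(\omega)\le C\rho(\omega)\frac T{\sqrt n}+2\sum_{k=1}^K\gamma_k.$$

*(c) For every $k\ge1$ and every stream with $V\le\gamma_k$,*
$$\mathbb EN_T\le13\,n\log^{(k)}(T/n)+Te^{-S/n}.$$

The proof is in Appendix C.2. None of the bounds depends on $d$. For example, take $\gamma_k=T/(k^2\sqrt n)$. Then one algorithm has regret $O(T/\sqrt n)$ and adapts its calls to all of these levels of worth.

## B Limits of Online Ensembling

In this appendix, $d=2$, $L$ is the absolute loss, and model ratings and labels lie in $[0,1]$. We take $\Omega$ to be the unit ball and assume $(0,1)\in\Omega_0$. The lower bounds allow arbitrary randomized predictions, and they require the label budget only in expectation.

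**Theorem B.1.** *Let $1\le n\le T$. Suppose that, on every fixed sequence, an algorithm requests at most $S$ labels in expectation and has regret at most $T/(16\sqrt n)$ against the teacher $\omega=(1,0)$.*

*(a) On some stream of worth $T/(4\sqrt n)$, it has $\mathbb EN_T\ge3T/4$.*

*(b) On some stream of worth zero, it has $\mathbb EN_T\ge\frac14\max\{n,\,Te^{-S/n}\}$.*

*(c) Let $A\ge1$, $h\le\log^*(T/n)$, and $\gamma_1,\dots,\gamma_h\ge0$. Suppose that, for each $k\le h$,*
$$\mathbb EN_T\le\min\{An\log^{(k)}(T/n),\,T/2\}$$
*on every stream of worth at most $\gamma_k$. Then*
$$\sum_{k=1}^h\gamma_k\le(3+\ln A)\frac T{\sqrt n}.$$

The proof is in Appendix C.3. Theorem A.1 accommodates any nonincreasing tolerances whose sum is of the order of the regret. Part (c) shows that this condition on the sum is necessary.

**Theorem B.2.** *Let $S\in\{1,\dots,T\}$, $1\le N\le T/16$, and $\Gamma\ge0$. Consider the algorithms with label budget $S$ that satisfy $\mathbb EN_T\le N$ on every stream of worth at most $\Gamma$. Their minimax regret against $\Omega$ is within absolute constant factors of (1). This holds whether the label budget is hard or in expectation.*

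The proof is in Appendix C.4. For example, let $S=T$ and $N=T^{2/3}$. The minimax regret is $\Theta(T^{2/3})$ for $\Gamma=0$, and it is $\Theta(T^{2/3}\log^*T)$ for $\Gamma=T^{2/3}$.

## C Proofs

### C.1 Auxiliary Lemmas

**Lemma C.1.** *Let $x\ge1$, $a_j=\log^{(j)}x$, and $J=\log^*x$.*

*(i) For $j\ge1$, we have $e^{a_j-1}\le a_{j-1}\le e^{a_j}$ and $a_j^2\le a_{j-1}$.*

*(ii) For $1\le j<J$, we have $a_{j-1}\ge e\,a_j$. Hence $\sum_{j=k}^{J-1}a_j\le2a_k$ for all $k\ge0$, and $\sum_{j=1}^Ja_j^{-1/2}\le4$.*

*(iii) For $y\ge1$ and $k\ge1$, we have $\log^{(k)}(xy)\le\log^{(k)}x+\ln y$.*

*Proof.* Part (i) follows from the definition and from $(\ln z)^2\le z$ for $z\ge1$. For (ii), $a_j>1$ implies $a_{j-1}=e^{a_j}\ge ea_j$. The two sums are then bounded by geometric series, with the term $a_J=1$ counted separately. Part (iii) is immediate for $k=1$. It extends to all $k$ because $\log^{(1)}$ is nondecreasing and $1$-Lipschitz on $[1,\infty)$. ∎

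Every loss in our setting has the form $\phi(\omega^\top v)$, where $\|v\|\le1$, $\phi$ is $G$-Lipschitz, and $\phi(0)=0$. Indeed, take $v=\hat{\mathbf r}_t/\|\hat{\mathbf r}_t\|$, or $v=0$ if $\hat{\mathbf r}_t=0$, and set $\phi(z)=\ell_t(zv)$.

**Lemma C.2.** *Let $f_u(\omega)=\phi_u(\omega^\top v_u)$, for $u\le B$, be independent random functions of this form, and let $a\ge1$. With probability at least $1-e^{-3a}$,*
$$\Big|\sum_{u\le i}\big(f_u(\omega)-\mathbb Ef_u(\omega)\big)\Big|\le32\sqrt{aB}\,\rho(\omega)\qquad\text{for all }i\le B,\ \omega\in\mathbb R^d.$$

*Proof.* Let $Z_D$ be the supremum of the left side over $i\le B$ and $\|\omega\|\le D$. Let $\varepsilon_u$ be independent random signs. We apply symmetrization, Lévy's maximal inequality, and the contraction inequality, each at the cost of a factor of two (Ledoux and Talagrand, 1991):
$$\begin{aligned}\mathbb EZ_D&\le2\,\mathbb E\max_{i\le B}\sup_{\|\omega\|\le D}\Big|\sum_{u\le i}\varepsilon_uf_u(\omega)\Big|\le4\,\mathbb E\sup_{\|\omega\|\le D}\Big|\sum_{u\le B}\varepsilon_uf_u(\omega)\Big|\\&\le8GD\,\mathbb E\Big\|\sum_{u\le B}\varepsilon_uv_u\Big\|\le8GD\sqrt B.\end{aligned}$$
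Replacing one $f_u$ changes $Z_D$ by at most $2GD$. The bounded differences inequality (McDiarmid, 1989) therefore gives
$$\Pr\big(Z_D>GD\sqrt B\,(8+\sqrt{2y})\big)\le e^{-y}.$$
Apply this with $D=e^l$ and $y=3a+l+1$ for $l=0,1,\dots$. The failure probabilities sum to less than $e^{-3a}$. Suppose that no failure occurs.

If $\|\omega\|\le1$, the case $l=0$ bounds the deviation by $11G\sqrt{aB}$. Otherwise, take $l=\lceil\ln\|\omega\|\rceil$ and write $\Lambda=\ln(e+\|\omega\|)$. Then $e^l\le e\|\omega\|$ and $y\le6a\Lambda$. The deviation is therefore at most $e(8+\sqrt{12})G\|\omega\|\sqrt{aB\Lambda}\le32\sqrt{aB}\rho(\omega)$. ∎

### C.2 Proof of Theorem A.1

*Labels.* We have $a_1\le S/n$ and $a_1\le\log^{(1)}(T/n)$. By Lemma C.1(i), $B_j\le B_1\le S$ for all $j$. Every block thus has length at least $T/B_1$, so at most $B_1$ blocks begin within the horizon. Each uses at most one label, which proves (a). We will also use that stage $j$ has at most $B_j$ blocks and that $m_j\le2T/B_j$.

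*Regret.* Fix a sequence and $\omega\in\Omega$. The position, length, and weight vector of each block are determined before its audit is drawn. Since the audit is uniform within the block,
$$\mathrm{Reg}(\omega)=\mathbb E\sum_{j=0}^JX_j,\qquad X_j=m_j\sum_{u\text{ in stage }j}\big(f_u(w_u)-f_u(\omega)\big),\tag{5}$$
where $w_u$ is the weight vector of block $u$. A stage that is never entered contributes zero.

Suppose stage $j\ge1$ has $i\ge1$ blocks. The set $\Omega_0$ has diameter at most $2$. With step size $\eta=2/(G\sqrt{B_j})$, the standard gradient descent bound gives
$$\sum_{u<i}f_u(w_u)-\min_{b\in\Omega_0}F_{i-1}(b)\le\frac2\eta+\frac{\eta G^2B_j}2=2G\sqrt{B_j}.$$
Test (3) did not succeed after block $i-1$, so
$$\min_{b\in\Omega_0}F_{i-1}(b)-F_{i-1}(\omega)\le\frac{\gamma_{j-1}}{m_j}+128\sqrt{a_jB_j}\,\rho(\omega).$$
Both inequalities also hold for $i=1$, with $F_0=0$. For the last block, $f_i(w_i)-f_i(\omega)\le G(1+\|\omega\|)\le\rho(\omega)$. Adding the three bounds and multiplying by $m_j$, we obtain
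$$X_j\le\gamma_{j-1}+262\,\rho(\omega)\,T\sqrt{a_j/B_j}.\tag{6}$$
By Lemma C.1(ii),
$$\sum_{j=1}^J\sqrt{a_j/B_j}\le\frac1{\sqrt n}\Big(1+\sum_{j=2}^Ja_j^{-1/2}\Big)\le\frac5{\sqrt n}.$$
Since $J\le K$, the tolerances in (6) sum to at most $2\sum_{k=1}^K\gamma_k$. Finally, (4) gives $X_0\le2c_0\rho(\omega)T/\sqrt n$. Substituting into (5) proves (b) with $C=1310+2c_0$.

*Calls.* Fix a stream with $V\le\gamma_k$, and let $1\le j\le\min\{k+1,J\}$. Then $V\le\gamma_{j-1}$. Condition on the history at the start of stage $j$. The later rounds are still independent and keep their original distributions.

Draw audits for the next $B_j$ blocks of length $m_j$, whether or not the stage lasts that long, and pad with dummy rounds if needed. The resulting functions $f_u$ are independent. Moreover, $m_j\mathbb EF_i$ equals the sum of $\mathbb E\ell_t$ over an interval. By (2), for each $i$ there is a $b_i\in\Omega_0$ such that
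$$\mathbb EF_i(b_i)-\mathbb EF_i(\omega)\le V/m_j\qquad\text{for all }\omega\in\Omega.$$
Apply Lemma C.2 with $a=a_j$, and note that $\rho(b_i)\le3G\le3\rho(\omega)$. With probability at least $1-e^{-3a_j}$,
$$F_i(b_i)-F_i(\omega)\le\frac{\gamma_{j-1}}{m_j}+128\sqrt{a_jB_j}\,\rho(\omega)\qquad\text{for all }i\le B_j,\ \omega\in\Omega.$$
On this event, test (3) never succeeds. Stage $j-1$ is therefore entered with probability at most $e^{-3a_j}\le a_{j-1}^{-3}$. Since also $a_J=1$,
$$\Pr(\text{stage }j\text{ is entered})\le a_j^{-3}\qquad\text{for }0\le j\le\min\{k,J\}.\tag{7}$$

A stage $j\ge1$ makes at most $B_j\le2na_j^2$ calls. By Lemma C.1, the stages $j>k$ together make at most
$$2n\sum_{j=k+1}^Ja_{j-1}\le4na_k$$
calls. By (7), the stages $1\le j\le\min\{k,J\}$ make at most $2n\sum_{j=1}^Ja_j^{-1}\le8n$ calls in expectation. Stage $0$ contributes at most $T/a_0=T/M\le n+Te^{-S/n}$. Adding these terms and using $1\le a_k\le\log^{(k)}(T/n)$ proves (c). ∎

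### C.3 Proof of Theorem B.1

Let $\delta=1/(4\sqrt n)$. For an interval $I$, define a stream $P_I$ as follows. The student always rates $1/2$, and the teacher's rating is a fair bit. The label is a bit that agrees with the teacher with probability $1/2+\delta$ inside $I$, and with probability $1/2$ outside $I$.

The label is marginally a fair bit. Thus any prediction made without a call has expected loss at least $1/2$, and the student attains this value. The teacher has expected loss $1/2-\delta\mathbf 1\{t\in I\}$, and no prediction does better. Hence $P_I$ has worth $\delta|I|$.

We use the same symbols for the laws of the learner's transcript, which includes its internal randomness. Write $P=P_{\{1,\dots,T\}}$. Given the past, an observation has the same law under all these streams unless it is the label of an audit.

*Part (a).* Averaging the regret guarantee over $P$ gives
$$\delta\,(T-\mathbb E_PN_T)\le\frac T{16\sqrt n}=\frac{\delta T}4.$$
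Therefore
$$\mathbb E_PN_T\ge3T/4.\tag{8}$$

*Part (b).* Let $p=\mathbb E_PN_T/T$ and $q=\mathbb E_{P_\emptyset}N_T/T$. These are the probabilities of a call in an independent, uniformly chosen round. Let $\mathrm{kl}$ denote the Bernoulli KL divergence. Since $\delta\le1/4$, the divergence between $1/2$ and $1/2+\delta$ is at most $4\delta^2=1/(4n)$ in either direction.

The number of audits is at most the number of labels, and at most the number of calls. The chain rule and the data processing inequality thus give
$$\mathrm{kl}(p,q)\le\frac S{4n},\qquad\mathrm{kl}(q,p)\le\frac{qT}{4n}.$$
We have $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ and $p\ge3/4$, so the first inequality implies $q\ge\frac14e^{-S/n}$.

Next, suppose $qT<n/4$. Then $q<1/4$, and Pinsker's inequality gives $\mathrm{kl}(q,p)\ge2(p-q)^2\ge1/2$. The second inequality gives $\mathrm{kl}(q,p)<1/16$, a contradiction.

*Part (c).* Write $\lambda_k=\log^{(k)}(T/n)$ and $K=\log^*(T/n)$. By (8), each $\gamma_k$ is less than $\delta T$. Let $1,\dots,g$ be the indices $k\le h$ with $\lambda_k\ge1300A$, where possibly $g=0$. Lemma C.1(ii) gives $\lambda_k\ge e^{K-1-k}$ for $0\le k<K$. Consequently,
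$$g\le K-1\le T,\qquad h-g\le2+\ln(1300A)\le10+\ln A.$$
It suffices to prove
$$\sum_{k=1}^g\lfloor\gamma_k/\delta\rfloor<T,\tag{9}$$
because then
$$\sum_{k=1}^h\gamma_k\le\delta(T+g)+(10+\ln A)\delta T\le(3+\ln A)\frac T{\sqrt n}.$$

Suppose (9) fails. Split the horizon into consecutive, possibly empty intervals $I_g,I_{g-1},\dots,I_1$, in this order, with $\delta|I_k|\le\gamma_k$. Give $I_k$ the quota $u_k=n\lambda_{k-1}/8$. By Lemma C.1(ii),
$$\sum_{j=k+1}^gu_j\le\frac{n\lambda_k}4\qquad\text{for }0\le k\le g.\tag{10}$$
Let $E_k$ be the event that $I_k$ is the first interval in which the number of calls exceeds the quota. We show that these events are unlikely under $P$.

Fix $k$ and let $Q=P_{I_k}$, a stream of worth at most $\gamma_k$. Markov's inequality and Lemma C.1(i) give
$$Q(E_k)\le\frac{An\lambda_k}{u_k}\le8eA\,\lambda_ke^{-\lambda_k}.\tag{11}$$
The event $E_k$ is determined by the transcript through the end of $I_k$. Let $Z$ be the likelihood ratio of $P$ to $Q$ on that part of the transcript, and let $H$ be the number of audits before $I_k$. The two streams agree on $I_k$, so $Z$ is a product of $H$ factors $1\pm2\delta$.

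Under $Q$, each sign is fair given the past, so each factor has conditional second moment $1+4\delta^2$. Conditioning round by round, we get
$$\mathbb E_Q\big[Z^2(1+4\delta^2)^{-H}\big]=1.$$
On $E_k$, inequality (10) gives $H\le n\lambda_k/4$. Hence $\mathbb E_Q[Z^2\mathbf 1_{E_k}]\le e^{\lambda_k/16}$. By the Cauchy–Schwarz inequality and (11),
$$P(E_k)^2\le Q(E_k)\,\mathbb E_Q[Z^2\mathbf 1_{E_k}]\le8eA\,\lambda_ke^{-15\lambda_k/16}\le\frac{8eA}{\lambda_k}.$$
The last step uses $z^2\le e^{15z/16}$ for $z\ge0$. Since $\lambda_k\ge1300A\,e^{g-k}$,
$$\sum_{k=1}^gP(E_k)\le\frac{\sqrt{8e/1300}}{1-e^{-1/2}}<\frac13.$$
If no $E_k$ occurs, then (10) with $k=0$ gives $N_T\le T/4$. Thus $\mathbb E_PN_T\le T/4+T/3$, which contradicts (8). This proves (9). ∎

### C.4 Proof of Theorem B.2

Let $x=T/N\ge16$. In this setting we may take $G=\sqrt2$, so $\rho$ is bounded on $\Omega$ by an absolute constant.

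*Upper bound.* Fix $k\ge1$ and set
$$n=10^{-3}\min\left\{\frac S{\ln x},\ \frac N{\log^{(k)}x}\right\}.$$
If $n<1$, always output the student's rating. This uses no queries and has regret at most $T\le T/\sqrt n$.

Otherwise, run Staged Auditing with $\gamma_1=\dots=\gamma_k=\Gamma$ and all later tolerances zero. By Lemma C.1(iii),
$$n\log^{(k)}(T/n)\le n\log^{(k)}x+n\ln(N/n)\le10^{-3}N+\sqrt{nN}\le N/30.$$
Also, $Te^{-S/n}\le Tx^{-1000}\le N/2$. Theorem A.1 therefore gives at most $N$ expected calls whenever $V\le\Gamma$, under a hard label budget.

In both cases the regret is $O(k\Gamma+T/\sqrt n)$. Minimizing over $k$, and using the student alone when the bound $T$ is smaller, yields (1).

*Lower bound.* Consider an admissible algorithm whose worst-case regret is at most $R>0$. There is nothing to prove if $R\ge T/16$. Otherwise, set $n=(T/(16R))^2>1$. We must have $n\le T$, since otherwise Theorem B.1(b), applied with parameter $T$, would give $N\ge T/4$.

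Theorem B.1(b) now gives $n\le4N$ and $e^{S/n}\ge x/4\ge\sqrt x$. Hence
$$T\sqrt{(\ln x)/S}\le\sqrt2\,T/\sqrt n.\tag{12}$$

Let $k\ge1$ be the least index with $n\log^{(k)}(T/n)\le4N$. Since $n\le4N$, it exists and is at most $\log^*(T/n)$. For $1\le j<k$, we have $N\le\min\{n\log^{(j)}(T/n),T/2\}$. Theorem B.1(c), with $A=1$ and $h=k-1$, thus gives $(k-1)\Gamma\le3T/\sqrt n$. Part (a) gives $\Gamma<T/(4\sqrt n)$. Therefore
$$k\Gamma\le4T/\sqrt n.\tag{13}$$

Finally, $x\le4T/n$, so Lemma C.1(iii) gives $\log^{(k)}x\le3\log^{(k)}(T/n)\le12N/n$. Hence
$$T\sqrt{(\log^{(k)}x)/N}\le\sqrt{12}\,T/\sqrt n.\tag{14}$$
Adding (12)–(14) shows that (1) is at most $9T/\sqrt n=144R$. ∎

## D Limitations

The regret bound concerns sequences fixed in advance, and the call bound concerns independent rounds. Neither covers an adversary that reacts to the audit times. The lower bounds use the fact that past rounds cannot be queried later, and they concern the absolute loss, so curved losses may allow better rates.

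The call guarantee is optimal in the worst case over streams of a given worth. On a particular stream it can be wasteful, because the algorithm never leaves stage $0$. We have not optimized the constants or evaluated the algorithm empirically.
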